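# THE TIME OF COST-OPTIMAL SOLUTIONS IN THE GEOMETRIC TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two problems are compared in this paper. Their common constraints are

$$\sum_{j=1}^n x_{ij}=a_i,\qquad \sum_{i=1}^m x_{ij}=b_j,\qquad x_{ij}\ge 0, \tag{1.1}$$

where the supplies $a_i$ and the demands $b_j$ are positive and have equal sums. The sources $p_1,\dots,p_m$ and the destinations $q_1,\dots,q_n$ are points of $\mathbb R^d$, $d\ge2$. The time of a route is its length $t_{ij}=\|p_i-q_j\|$, in the Euclidean norm or in any other norm satisfying (2.1) below. A *weight function* is a convex function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(s)>0$ for $s>0$.

**PROBLEM T.** Minimize $t(X)=\max\{t_{ij}\mid x_{ij}>0\}$ under the constraints (1.1).

**PROBLEM C$_f$.** Minimize $\sum_{i,j}c_{ij}x_{ij}$, where $c_{ij}=f(t_{ij})$, under the constraints (1.1).

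The minimum in Problem T is denoted by $t^*$.

Grabowski [8] replaces the times by increasing weights in such a way that every cost-optimal solution is time-optimal, whatever the supplies and demands. His weights are fitted to the matrix $(t_{ij})$ and may reach $2^{mn-2}$. We ask what remains of this reduction when one weight function, for instance $f(s)=s^2$, has to serve for all problems of all sizes. *If a fast solution exists, how slow can an optimal solution to Problem* C$_f$ *be?*

The answer is given by the integral

$$I(\varepsilon,L)=\int_\varepsilon^L\Big(\frac{f(L)}{f(s)}\Big)^{1/d}\,\mathrm ds,\qquad 0<\varepsilon\le L. \tag{1.2}$$

In Sections 3 and 4 we prove that, if all the points lie in a cube of side $D$ and $t^*>0$, then every optimal solution $X$ to Problem C$_f$ satisfies

$$I\big(t^*,t(X)\big)\le A_dD. \tag{1.3}$$

The constant $A_d$ depends on the dimension only. It is the same for all $f$, $m$, $n$, supplies and demands, and the inequality extends to arbitrary probability measures on the cube.

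Section 5 contains a converse with the lower limit halved. Whenever $0<\varepsilon<L$, a cube of side $112\,I(\varepsilon/2,L)$ contains a problem with $t^*\le\varepsilon$ in which every cost-optimal solution has time at least $L$.

Particular weights are treated in Section 6. For problems in the unit cube, the worst possible $t(X)$ tends to zero with $t^*$ if and only if $\int_0^1f(s)^{-1/d}\,\mathrm ds=\infty$. For $f(s)=s^\alpha$ and $t^*\le\varepsilon$, the worst possible $t(X)$ has, as $\varepsilon\to0$, the exact order

$$1\quad(1\le\alpha<d),\qquad \frac1{\log(1/\varepsilon)}\quad(\alpha=d),\qquad \varepsilon^{1-d/\alpha}\quad(\alpha>d).$$

Thus minimizing the sum of squared distances controls the time in the plane, though only logarithmically, and does not control it in three dimensions.

We now describe the earlier work. Algorithms for Problem T were given, among others, by Hammer [9] and by Garfinkel and Rao [7]; see [8] for its history. For the related problem of preserving shortest paths exactly, Bernstein, Bodwin and Wein [2] showed that exponentially large weights can be unavoidable.

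The closest estimates of the longest route come from the theory of optimal transport. Bouchitté, Jimenez and Rajesh [4] bound it by the total cost when the source measure has a density bounded below on a convex domain. Jylhä and Rajala [10] characterize the measures admitting bounds of this kind, and their estimates depend on the least mass of a ball. Auricchio and Veneroni [1] compare the minimum time with the minimum cost for discrete measures, with a constant depending on the measures. Assumptions on the distribution of mass also underlie the displacement bounds in [11] and [15, Lemma C.1]. Inequality (1.3) uses $t^*$ in place of the total cost and needs no such assumption. We have not found it, or its converse, in the literature.

Several of our tools are borrowed. Dual variables are estimated along chains of routes also by Ford [5], in a study of their uniqueness. The construction in Section 5 is a discrete form of Whitney's function which is not constant on a connected set of critical points [14]; see also Besicovitch and Schoenberg [3] and Norton [12]. The critical role of the exponent $d$ is familiar from that subject. The usual counting of cubes, as in Yomdin's quantitative Sard theorem [16], would give our upper bound for $\alpha>d$, but gives nothing for $\alpha=d$. The main new step is Proposition 1, which shows that the amounts of room required at different scales add up.

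## 2. Notation and known properties

For $z\in\mathbb R^d$ let $|z|$ be the greatest absolute value of a coordinate, and $|z|_1$ the sum of these absolute values. We assume that

$$|z|\le\|z\|\le|z|_1 . \tag{2.1}$$

In particular, $\|z\|\le d|z|$. Every norm satisfies (2.1) in suitable coordinates (an Auerbach basis). All cubes have edges parallel to the axes.

A weight function $g$ is continuous, strictly increasing and unbounded, and $g(\tau)/\tau$ is non-decreasing. Its inverse $\sigma$ is concave, so that

$$\sigma(\lambda y)\le\lambda\sigma(y)\qquad\text{for }\lambda\ge1. \tag{2.2}$$

The integral $I(\varepsilon,L)$ decreases in $\varepsilon$ and increases in $L$. Multiplying $f$ by a positive constant changes neither this integral nor the optimal solutions. If $t^*=0$, then the minimum cost is $0$, and $t(X)=0$ for every cost-optimal $X$.

We use two standard facts.

(a) If $X$ is optimal to Problem C$_f$, then there are numbers $u_i,v_j$ such that $u_i+v_j\le c_{ij}$ for all $i,j$, with equality whenever $x_{ij}>0$.

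(b) Let $X,Y$ be non-negative matrices with the same row sums and the same column sums, and let $x_{i_0j_0}>0$. Then there is a sequence $(i_0,j_0),\dots,(i_k,j_k)$ such that, with $i_{k+1}=i_0$,

$$x_{i_lj_l}>0,\qquad y_{i_{l+1}j_l}>0\qquad\text{for }l=0,\dots,k. \tag{2.3}$$

Fact (a) is linear programming duality. For (b), send $x_{ij}$ from row $i$ to column $j$ and $y_{ij}$ back. This is a circulation, so every arc with positive flow lies on a directed cycle of such arcs.

## 3. A packing inequality

Throughout this section $g$ is a weight function, $\sigma=g^{-1}$ and $\Lambda(\tau)=g(\tau)/\tau$. We consider points $z_1,\dots,z_N$, $N\ge2$, which lie in a cube of side $D$ and satisfy

$$|i-j|\le g\big(|z_i-z_j|\big)\qquad\text{for all }i,j. \tag{3.1}$$

These points are distinct. Our aim is a lower bound for $D$.

The first lemma says that a segment joining points with distant indices must cross empty space. For $r>0$ and $\delta\ge12r$ write

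$$\rho(x)=\max\big(r,\min_i|x-z_i|\big),\qquad 
w(x)=\begin{cases}\Lambda\big(\min(6\rho(x),\delta)\big)&\text{if }3\rho(x)\le\delta,\\ 0&\text{otherwise.}\end{cases} \tag{3.2}$$

Length along a segment is measured in the norm $|\cdot|$, with respect to which $\rho$ is 1-Lipschitz.

**LEMMA 1.** *If $|x-z_i|\le r$, $|y-z_j|\le r$ and $|i-j|\ge g(\delta)$, then*

$$\int_{[x,y]}w\ \ge\ g(\delta)/12 .$$

*Proof.* We have $\rho(x)=\rho(y)=r$. Also $x\ne y$, since $|z_i-z_j|\ge\delta$.

Suppose that $\rho$ takes the value $\delta/3$ on the segment. Then $\delta/6\le\rho\le\delta/3$ on a part of length at least $\delta/6$. There $w=\Lambda(\delta)$, so the integral is at least $g(\delta)/6$.

Suppose now that $\rho<\delta/3$ on the whole segment. Divide it by successive points $x=x_0,x_1,\dots,x_k=y$ with $|x_{l+1}-x_l|=\rho_l/2$, where $\rho_l=\rho(x_l)$; the last piece may be shorter. On $[x_l,x_{l+1}]$ we have

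$$\rho_l/2\le\rho\le3\rho_l/2,\qquad w\ge\Lambda(3\rho_l).$$

Choose indices $i_l$ with $|x_l-z_{i_l}|\le\rho_l$, $i_0=i$ and $i_k=j$. Then $|z_{i_l}-z_{i_{l+1}}|\le3\rho_l$, and (3.1) gives

$$|i_l-i_{l+1}|\le g(3\rho_l)=3\rho_l\Lambda(3\rho_l).$$

For every piece except the last, this is at most 6 times the integral of $w$ over the piece. For the last piece, $\rho_{k-1}\le2\rho(y)=2r$, so it is at most $g(6r)\le g(\delta)/2$. Summation yields

$$g(\delta)\le|i-j|\le6\int_{[x,y]}w+g(\delta)/2,$$

and the lemma follows. ∎

After an arbitrarily small increase of $D$ we may assume that the cube containing the points is half-open. Bisect it repeatedly. The numbers $s=D,D/2,D/4,\dots$ will be called *scales*, and the resulting half-open cubes of side $s$ will be called *$s$-cubes*. Let $M(s)$ be the greatest number of the points $z_i$ in one $s$-cube, and put

$$\theta(s)=M(s)/s^d .$$

Since $M(s)\le2^dM(s/2)$, we have $\theta(s/2)\ge\theta(s)$.

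**LEMMA 2.** *Let $r\le R$ be scales such that $M(r)\ge2$ and $\theta(r)\le2\theta(R)$. Then, summing over scales,*

$$\sum_{r\le s\le R}\frac{\sigma(M(s))}{s}\le2^{d+25}.$$

*Proof.* Put $\theta=\theta(R)$. For $r\le s\le R$ we have $\theta s^d\le M(s)\le2\theta s^d$. Define

$$\mu_s=\theta s^d/8,\qquad\delta_s=\sigma(\mu_s),\qquad\Lambda_s=\Lambda(\delta_s),\qquad
\lambda_s=\frac{\delta_s}{s}=\frac{\theta s^{d-1}}{8\Lambda_s}. \tag{3.3}$$

By (2.2), $\sigma(M(s))\le16\delta_s$. It is therefore enough to show that $\sum\lambda_s\le2^{d+21}$.

The scales with $\delta_s<12r$ contribute at most $\sum_{s\ge r}12r/s\le24$. Let $S$ be the set of the other scales in $[r,R]$. For $s\in S$ let $w_s$ be the function (3.2) with $\delta=\delta_s$. Note that $\rho$ does not depend on $s$. Fix an $R$-cube $Q_0$ containing $\theta R^d$ points.

*Step 1.* We show that

$$\lambda_s\le\frac{2^{d+14}}{R^d}\int_{Q_0}\frac{w_s}{\Lambda_s}\qquad\text{for }s\in S. \tag{3.4}$$

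Some $s$-cube contains two points whose indices differ by at least $M(s)-1\ge\mu_s$. By (3.1), $s\ge\delta_s\ge12r$. Since $\theta r^d\ge M(r)/2\ge1$, we get $\theta s^d\ge4$.

Call an $s$-cube in $Q_0$ *heavy* if it contains at least $\theta s^d/2$ points. The $s$-cubes in $Q_0$ contain $\theta s^d$ points on average, and none contains more than $2\theta s^d$. Hence at least one third of them are heavy.

Let $Q$ be a heavy cube with $h$ points; then $h\ge2$. Take the $\lceil h/4\rceil$ points of $Q$ with the smallest indices and the $\lceil h/4\rceil$ points with the greatest indices. Indices from different groups differ by at least

$$h-2\lceil h/4\rceil+1\ge(h-1)/2\ge h/4\ge\mu_s=g(\delta_s).$$

Let $E$ and $E'$ be the unions of the $r$-cubes meeting the first and the second group, respectively. Both sets lie in $Q$. An $r$-cube contains at most $2\theta r^d$ points, so each set has volume at least $h/(8\theta)\ge s^d/16$. By Lemma 1,

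$$\frac{\mu_s}{12}\le s\int_0^1w_s\big((1-\tau)x+\tau y\big)\,\mathrm d\tau\qquad\text{for }x\in E,\ y\in E'.$$

We integrate over $x$ and $y$, as in the usual proof of the Poincaré inequality. For each $\tau\in[0,1]$,

$$\int_Q\int_Qw_s\big((1-\tau)x+\tau y\big)\,\mathrm dx\,\mathrm dy\le2^ds^d\int_Qw_s .$$

This follows by changing the variable $y$ if $\tau\ge1/2$, and the variable $x$ otherwise. Consequently,

$$\int_Qw_s\ge\frac{\mu_ss^{d-1}}{12\cdot16^2\cdot2^d}.$$

Add these inequalities for the heavy cubes, of which there are at least $(R/s)^d/3$, and divide by $\Lambda_s=\mu_s/\delta_s$. As $3\cdot12\cdot16^2<2^{14}$, we obtain (3.4).

*Step 2.* We thin out $S$ twice. First, among the scales with the same value of $\lfloor\log_2\delta_s\rfloor$ we keep only the smallest. Since $\lambda_s=\delta_s/s$, the sum of $\lambda_s$ over such a class is at most 4 times the term kept.

Next, among the remaining scales with the same value of $\lfloor\log_2\Lambda_s\rfloor$ we keep only the greatest. By the last expression in (3.3) and $d\ge2$, the sum over a class is again at most 4 times the term kept. The resulting set $S'$ satisfies

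$$\sum_{s\in S}\lambda_s\le16\sum_{s\in S'}\lambda_s. \tag{3.5}$$

*Step 3.* We show that, for every $x$,

$$\sum_{s\in S'}\frac{w_s(x)}{\Lambda_s}\le5. \tag{3.6}$$

The terms with $\delta_s<3\rho(x)$ vanish. By the first thinning, at most two terms have $3\rho(x)\le\delta_s\le6\rho(x)$, and each of them equals 1. In the other terms $w_s(x)=\Lambda(6\rho(x))\le\Lambda_s$. By the second thinning, their sum is at most $1+1+\frac12+\frac14+\dots=3$.

From (3.4)–(3.6) we get $\sum_{r\le s\le R}\lambda_s\le24+80\cdot2^{d+14}\le2^{d+21}$. ∎

Write

$$J(y)=\int_0^{\sigma(y)}\big(1+g(\tau)\big)^{-1/d}\,\mathrm d\tau. \tag{3.7}$$

**PROPOSITION 1.** *If $N\ge2$ points in a cube of side $D$ satisfy* (3.1), *then*

$$N^{1/d}J(N)\le d\,2^{d+27}D .$$

*Proof.* Let $\Sigma$ be the finite set of scales with $M(s)\ge2$. For $l=0,1,\dots$ consider those $s\in\Sigma$ for which

$$2^l\theta(D)\le\theta(s)<2^{l+1}\theta(D).$$

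If there are any, they are consecutive scales to which Lemma 2 applies. They also satisfy $(N/M(s))^{1/d}\le2^{-l/d}D/s$. Since $\sum_l2^{-l/d}\le2d$, it follows that

$$\sum_{s\in\Sigma}\Big(\frac N{M(s)}\Big)^{1/d}\sigma(M(s))\le d\,2^{d+26}D. \tag{3.8}$$

Assign to each $s\in\Sigma$ the interval $[\sigma(M(s/2)),\sigma(M(s))]$. For the smallest $s\in\Sigma$, where $M(s/2)=1$, extend this interval down to $0$. The intervals cover $[0,\sigma(N)]$. The one assigned to $s$ has length at most $\sigma(M(s))$, and on it

$$1+g\ge M(s/2)\ge2^{-d}M(s).$$

Hence $N^{1/d}J(N)$ is at most twice the left-hand side of (3.8). ∎

## 4. An upper bound for the time of an optimal solution

We now extract a sequence satisfying (3.1) from a slow cost-optimal solution.

**LEMMA 3.** *Let $X$ be optimal to Problem* C$_f$. *Assume that $\varepsilon=t^*>0$, $f(\varepsilon)=1$ and $F=f(t(X))>4$. Put*

$$N=\lceil(F-1)/3\rceil,\qquad g(\tau)=f(\varepsilon+d\cdot\tau)-1 .$$

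*Then $g$ is a weight function, $N\ge2$, and there are sources $z_1,\dots,z_N$ satisfying* (3.1).

*Proof.* Only the last assertion needs proof. Let $Y$ be optimal to Problem T, and choose $(i_0,j_0)$ with $x_{i_0j_0}>0$ and $c_{i_0j_0}=F$. Take $u_i,v_j$ from (a) and the sequence (2.3) from (b). Write $U_l=u_{i_l}$. By (a),

$$u_i-U_l\le c_{ij_l}-c_{i_lj_l}\qquad\text{for all }i\text{ and }l=0,\dots,k. \tag{4.1}$$

The routes used by $Y$ cost at most 1, so

$$U_{l+1}-U_l\le1-c_{i_lj_l}. \tag{4.2}$$

For $l=0$ this gives $U_{k+1}=U_0\ge U_1+F-1$. Thus the sequence $U_1,\dots,U_{k+1}$ rises by at least $F-1$ in total. By (4.2), it rises by at most 1 in a single step, and $U_{l+1}>U_l$ is possible only if $t_{i_lj_l}<\varepsilon$.

For $h=1,\dots,N$ put $V_h=U_1+3(h-1)$. Then $U_1\le V_h<U_{k+1}$, so there is an index $l=l(h)\in\{1,\dots,k\}$ with $U_l\le V_h<U_{l+1}$. For this index,

$$V_h-1<U_l\le V_h,\qquad t_{i_lj_l}<\varepsilon .$$

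Take $z_h=p_{i_l}$.

Let $h<h'$, $l=l(h)$ and $l'=l(h')$. The distance from $z_{h'}$ to $q_{j_l}$ is at most $d|z_{h'}-z_h|+\varepsilon$. Hence (4.1) yields

$$3(h'-h)-1<U_{l'}-U_l\le c_{i_{l'}j_l}\le1+g\big(|z_{h'}-z_h|\big).$$

Since $3(h'-h)-2\ge h'-h$, condition (3.1) holds. ∎

**THEOREM 1.** *Let $d\ge2$, let $f$ be a weight function, and let all sources and destinations lie in a cube of side $D$. If $t^*>0$, then every optimal solution $X$ to Problem* C$_f$ *satisfies*

$$\int_{t^*}^{t(X)}\Big(\frac{f(t(X))}{f(s)}\Big)^{1/d}\,\mathrm ds\le A_dD,\qquad\text{where }A_d=d^2\,2^{d+30}.$$

*Proof.* Put $\varepsilon=t^*$ and $L=t(X)$. Normalize $f$ so that $f(\varepsilon)=1$, and let $F=f(L)$. If $F\le4$, then $I(\varepsilon,L)\le2L\le2dD$.

If $F>4$, take $N$ and $g$ from Lemma 3. A linear substitution gives

$$I(\varepsilon,L)=d\,F^{1/d}J(F-1).$$

The function $J$ is a composition of two increasing concave functions, and $J(0)=0$. Therefore $J(F-1)\le J(3N)\le3J(N)$. Moreover, $F\le4N$. By Proposition 1,

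$$I(\varepsilon,L)\le6d\,N^{1/d}J(N)\le6d^2\,2^{d+27}D\le A_dD.\qquad∎$$

For a coupling $\gamma$ of two probability measures $\mu,\nu$ on a closed cube, let $t(\gamma)$ be the maximum of $\|p-q\|$ on the support of $\gamma$. The infimum of $t(\gamma)$ over all couplings is the distance $W_\infty(\mu,\nu)$.

**COROLLARY 1.** *Let $\mu,\nu$ be Borel probability measures on a closed cube of side $D$, with $W_\infty(\mu,\nu)>0$. Every coupling $\gamma$ minimizing $\int f(\|p-q\|)\,\mathrm d\gamma$ satisfies*

$$I\big(W_\infty(\mu,\nu),t(\gamma)\big)\le A_dD.$$

*Proof.* We may assume that $L=t(\gamma)>W_\infty$. Fix $\varepsilon\in(W_\infty,L)$. Choose a coupling $\pi$ and a number $\eta>0$ with $t(\pi)+2\eta\le\varepsilon$, and a pair $(p_0,q_0)$ in the support of $\gamma$ with $\|p_0-q_0\|=L$.

Partition the cube into finitely many Borel sets $B_i$ of diameter at most $\eta$, so that $p_0$ and $q_0$ are relatively interior points of their sets. Apply (b) to the matrices $\gamma(B_i\times B_j)$ and $\pi(B_i\times B_j)$, starting from the cell of $(p_0,q_0)$. We obtain pairs $(p_0,q_0),\dots,(p_k,q_k)$ in the support of $\gamma$ with $\|p_{l+1}-q_l\|\le\varepsilon$, where $p_{k+1}=p_0$.

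For a continuous non-negative cost, the support of an optimal coupling of finite cost is cyclically monotone [6]. This means that no permutation of the destinations lowers the total cost of finitely many of its pairs. Hence the identity matrix is optimal to Problem C$_f$ for the points $p_l,q_l$ with unit supplies and demands. Its time is $L$, whereas $0<t^*\le\varepsilon$. Theorem 1 gives $I(\varepsilon,L)\le A_dD$, and we let $\varepsilon$ decrease to $W_\infty$. ∎

*Remark 1.* For the quadratic cost in the plane, Corollary 1 reads

$$t(\gamma)\,\log\frac{t(\gamma)}{W_\infty(\mu,\nu)}\le A_2D .$$

## 5. Method of constructing problems with slow optimal solutions

Let $G_K=\{0,\dots,3^K-1\}^d$. A *block of order* $k\le K$ is a set $3^ke+G_k$ with $e\in G_{K-k}$. We need the $d$-dimensional form of Peano's ordering [13].

**LEMMA 4.** *The points of $G_K$ can be numbered $0,\dots,3^{Kd}-1$, from $(0,\dots,0)$ to the opposite corner, so that consecutive points differ by $1$ in a single coordinate and every block receives consecutive numbers.*

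*Proof.* Order the points $e\in G_1$ in serpentine fashion: the first coordinate varies fastest, and $e_\nu$ runs upwards or downwards according as $e_{\nu+1}+\dots+e_d$ is even or odd. When $e_\nu$ changes, all earlier coordinates are 0 or 2. Thus $e_\nu$ increases if $\sum_{l\ne\nu}e_l$ is even and decreases otherwise.

To order $G_{K+1}$, visit the blocks $3^Ke+G_K$ in this order of $e$. In each block use the order of $G_K$, reflected in those coordinates $\nu$ for which $\sum_{l\ne\nu}e_l$ is odd. When $e_\nu$ changes, both blocks concerned are traversed in the direction of that change, and the reflections in all other coordinates are switched. So the exit from one block is adjacent to the entrance to the next. The first and the last block are not reflected. ∎

Let $0<\varepsilon<L$. Normalize $f$ so that $f(\varepsilon)=1$, and put $F=f(L)$.

**PROCEDURE 1.**

1. Take the least integer $K$ with $3^{(K-2)d}\ge F$. Thus $3^K<27F^{1/d}$.

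2. For $k\ge0$ put $s_k=\min\big(L,f^{-1}(3^{kd})\big)$, and let $\delta_k$ be the least multiple of $\varepsilon$ which is not smaller than $s_k$. The sequence $\delta_k$ is non-decreasing, and $\delta_k\le2s_k$.

3. Put $\xi_0=0$. For $h=1,\dots,3^K-1$ put $\xi_h=\xi_{h-1}+\delta_k$, where $3^k$ is the highest power of 3 dividing $h$. Let $W=\xi_{3^K-1}$.

4. Join the points $(\xi_{e_1},\dots,\xi_{e_d})$, $e\in G_K$, in the order of Lemma 4. This gives a simple polygonal line whose edges are parallel to the axes. Let $P$ be the set of its points belonging to $\varepsilon\mathbb Z^d$. For $z\in P$ let $u(z)$ be the number of the last vertex reached at or before $z$.

5. Continue the line straight from $(W,\dots,W)$ to $(W+L,W,\dots,W)$, and then along the boundary of the cube $[-L,W+L]^d$ to $(-L,0,\dots,0)$. On this continuation choose finitely many successive points, including its end, in steps of length at most $\varepsilon$. Put $u=3^{Kd}-1$ at these points.

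6. List the points of Steps 4 and 5 in their order along the line as $z_0,\dots,z_n$. For $i=1,\dots,n$ take $p_i=z_i$, $q_i=z_{i-1}$ and $a_i=b_i=1$.

**LEMMA 5.** *We have $W+2L\le112\,I(\varepsilon/2,L)$.*

*Proof.* For $k<K$ the increment $\delta_k$ occurs $2\cdot3^{K-k-1}$ times in Step 3. Hence $W\le\frac43\,3^K\sum_{k\ge0}3^{-k}s_k$. Further,

$$\sum_{k\ge0}3^{-k}s_k=\int_0^L\sum_{k\ge0:\ 3^{kd}>f(s)}3^{-k}\,\mathrm ds
\le\frac32\int_0^L\min\big(1,f(s)^{-1/d}\big)\,\mathrm ds\le3\int_{\varepsilon/2}^Lf(s)^{-1/d}\,\mathrm ds .$$

By Step 1, $W\le108\,I(\varepsilon/2,L)$. Finally, $I(\varepsilon/2,L)\ge L-\varepsilon/2\ge L/2$. ∎

**LEMMA 6.** *If $z,z'$ are among $z_0,\dots,z_n$ and $|z-z'|<L$, then*

$$|u(z)-u(z')|\le2\cdot3^df\big(|z-z'|\big).$$

*Proof.* We first show that, for $z,z'\in P$ and $k\ge0$,

$$|z-z'|<\delta_k\quad\Longrightarrow\quad|u(z)-u(z')|\le3^{kd}+1. \tag{5.1}$$

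This is clear for $k\ge K$, so let $k<K$. Call the intervals $[\xi_{3^kh},\xi_{3^k(h+1)-1}]$ *bands*. Consecutive bands are separated by open gaps of length at least $\delta_k$. Therefore, for each $\nu$, the $\nu$-th coordinates of $z$ and $z'$ both lie in the union of one band and the gaps adjacent to it. The $d$ bands so chosen determine a block $B$ of order $k$.

Consider an edge of the line containing $z$. Its $d-1$ constant coordinates are among the $\xi_h$, so they lie in the chosen bands. Its projection on the remaining axis either lies in the chosen band or is the closure of an adjacent gap. Hence one end of the edge corresponds to a point of $B$, and $u(z)$ differs from the number of that point by at most 1. The same holds for $z'$. Since $B$ carries $3^{kd}$ consecutive numbers, (5.1) follows.

Now let $z\ne z'$ be points of $P$ with $\tau=|z-z'|<L$. Then $\tau\ge\varepsilon$, so there is a $k\ge1$ with $3^{(k-1)d}\le f(\tau)<3^{kd}$. We have $\tau<s_k\le\delta_k$, and (5.1) gives the assertion.

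If both points come from Step 5, there is nothing to prove. Let $z$ come from Step 5 and let $z'\in P$. Since $|z-z'|<L$, the point $z$ lies on the straight piece issuing from $z''=(W,\dots,W)\in P$. Then $u(z)=u(z'')$ and $|z''-z'|\le|z-z'|$, so the preceding case applies. ∎

**THEOREM 2.** *Let $d\ge2$, let $f$ be a weight function, and let $0<\varepsilon<L$. In a cube of side $112\,I(\varepsilon/2,L)$ there is a problem with unit supplies and demands such that $t^*\le\varepsilon$, while $t(X)\ge L$ for every optimal solution $X$ to Problem* C$_f$.

*Proof.* Use Procedure 1. By Lemma 5, the points lie in a cube of the required size. The identity matrix is feasible and has time at most $\varepsilon$.

Another feasible solution leaves the units at $z_1,\dots,z_{n-1}$ where they are and sends one unit from $z_n=(-L,0,\dots,0)$ to $z_0=0$. Its cost is $F$. On the other hand, if $X$ is feasible and $t(X)<L$, then Lemma 6 and (1.1) give

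$$\sum_{i,j}c_{ij}x_{ij}\ge\frac1{2\cdot3^d}\sum_{i,j}\big(u(p_i)-u(q_j)\big)x_{ij}
=\frac{3^{Kd}-1}{2\cdot3^d}\ge\frac{3^{2d}-1}{2\cdot3^d}\,F>F .$$

Such an $X$ is not optimal. ∎

## 6. Choice of the weight function

Fix $d\ge2$. Let $\omega_f(\varepsilon)$ be the supremum of $t(X)$ over all problems in the unit cube with $t^*\le\varepsilon$ and all optimal solutions $X$ to Problem C$_f$. For $L>\varepsilon$, Theorems 1 and 2 give

$$I(\varepsilon,L)>A_d\ \Longrightarrow\ \omega_f(\varepsilon)\le L, \tag{6.1}$$

$$I(\varepsilon/2,L)\le1/112\ \Longrightarrow\ \omega_f(\varepsilon)\ge L. \tag{6.2}$$

**THEOREM 3.** *A weight function $f$ satisfies $\lim_{\varepsilon\to0}\omega_f(\varepsilon)=0$ if and only if*

$$\int_0^1f(s)^{-1/d}\,\mathrm ds=\infty .$$

*Proof.* If the integral diverges, then $I(\varepsilon,L)\to\infty$ as $\varepsilon\to0$ for every fixed $L>0$, and (6.1) applies. If it converges, then $f(L)^{1/d}\int_0^Lf(s)^{-1/d}\,\mathrm ds\le1/112$ for some $L>0$. By (6.2), $\omega_f(\varepsilon)\ge L$ for all $\varepsilon<L$. ∎

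**THEOREM 4.** *Let $f(s)=s^\alpha$, $\alpha\ge1$. As $\varepsilon\to0$,*

$$\omega_f(\varepsilon)\asymp\begin{cases}1&\text{if }\alpha<d,\\ 1/\log(1/\varepsilon)&\text{if }\alpha=d,\\ \varepsilon^{1-d/\alpha}&\text{if }\alpha>d,\end{cases}$$

*that is, the ratio of the two sides stays between positive constants depending only on $d$ and $\alpha$.*

*Proof.* For $\alpha<d$ use the proof of Theorem 3 and the trivial bound $\omega_f\le d$.

For $\alpha=d$ we have $I(\varepsilon,L)=L\log(L/\varepsilon)$. If $L=\lambda/\log(1/\varepsilon)$ with $\lambda>0$ fixed, then both $I(\varepsilon,L)$ and $I(\varepsilon/2,L)$ tend to $\lambda$.

For $\kappa=\alpha/d>1$ we have $I(\varepsilon,L)=(L^\kappa\varepsilon^{1-\kappa}-L)/(\kappa-1)$. If $L=\lambda\varepsilon^{1-1/\kappa}$, then the two integrals tend to $\lambda^\kappa/(\kappa-1)$ and $2^{\kappa-1}\lambda^\kappa/(\kappa-1)$, respectively.

In the last two cases apply (6.1) with a large $\lambda$ and (6.2) with a small $\lambda$. ∎

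In particular, no power of the distance keeps $t(X)$ within a constant multiple of $t^*$. The next theorem shows how steep the weights must be for this.

**THEOREM 5.** *Let $f$ be a weight function.*

(i) *If $\omega_f(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$, then $f(s)\le\exp\big(-\beta\log^2(1/s)\big)$ for some $\beta>0$ and all small $s$.*

(ii) *If $\beta>0$ and $f(s)=\exp\big(-\beta\log^2(1/s)\big)$ for all small $s$, then*

$$\limsup_{\varepsilon\to0}\ \omega_f(\varepsilon)/\varepsilon\le\exp\big(d/(2\beta)\big).$$

The expression in (ii) is convex near 0, so it can be continued along a tangent to a weight function.

*Proof.* (i) Choose $\kappa>1$ with $\omega_f(\varepsilon)<\kappa\varepsilon$ for small $\varepsilon$. By (6.2),

$$\frac1{112}<I(\varepsilon/2,\kappa\varepsilon)\le\kappa\varepsilon\Big(\frac{f(\kappa\varepsilon)}{f(\varepsilon/2)}\Big)^{1/d}.$$

Thus $f\big(s/(2\kappa)\big)<(112s)^df(s)$ for $0<s\le s_0$, where we may take $s_0\le1/112$. Iteration gives

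$$f\big(s_0(2\kappa)^{-k}\big)\le f(s_0)\,(2\kappa)^{-dk(k-1)/2}.$$

The assertion follows since $f$ is increasing.

(ii) Let $\kappa>\lambda>\exp\big(d/(2\beta)\big)$ and $L=\kappa\varepsilon$. For small $\varepsilon$ we have $f(L)/f(L/\lambda)\ge L^{-2\beta\log\lambda}$. Integrating only over $[\varepsilon,L/\lambda]$, we get

$$I(\varepsilon,L)\ge\Big(\frac1\lambda-\frac1\kappa\Big)L^{1-(2\beta/d)\log\lambda}\to\infty .$$

By (6.1), $\omega_f(\varepsilon)\le\kappa\varepsilon$ for small $\varepsilon$. ∎

## 7. Numerical example

The argument of Theorem 2 can be seen on seven points of the Euclidean plane:

$$z_0,\dots,z_6=(0,0),\ (0,1),\ (0,2),\ (1,2),\ (2,2),\ (2,1),\ (2,0).$$

Take $p_i=z_i$, $q_i=z_{i-1}$ and $a_i=b_i=1$ for $i=1,\dots,6$. For $f(s)=s^2$ the cost matrix is

$$C=\begin{pmatrix}1&0&1&2&5&4\\4&1&0&1&4&5\\5&2&1&0&1&2\\8&5&4&1&0&1\\5&4&5&2&1&0\\4&5&8&5&4&1\end{pmatrix}.$$

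The diagonal and the last row show that $t^*=1$. Every entry smaller than 4 satisfies $c_{ij}\ge i-j+1$, and $\sum(i-j+1)x_{ij}=6$ for every feasible $X$. Hence a solution with $t(X)<2$ costs at least 6. The solution $x_{12}=x_{23}=\dots=x_{56}=x_{61}=1$ costs 4, so every cost-optimal solution takes time at least $2t^*$.

For $f(s)=s^3$ the inequality $c_{ij}\ge i-j+1$ holds for all routes, and it is strict when $t_{ij}>1$. The identity matrix still costs 6, so with this weight every cost-optimal solution of the example is time-optimal.

## 8. Some remarks

Proposition 1 may be of use apart from transportation. For $d=2$ and $g(\tau)=\tau^2$ it says that $N$ points with $|z_i-z_j|\ge|i-j|^{1/2}$ need a square of side at least a constant multiple of $\sqrt N\log N$. A comparison of areas gives only $\sqrt N$. The order $\sqrt N\log N$ is attained. Indeed, apply Procedure 1 with $f(s)=s^2$, $\varepsilon=1$ and $L=\sqrt N$. By Lemma 6 and Step 1, any two vertices satisfy $|u(z)-u(z')|\le27^2|z-z'|^2$. It remains to enlarge the first $N$ vertices by the factor 27 and to use Lemma 5.

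No attempt has been made to obtain good constants. Apart from constants, Theorems 1 and 2 differ by the factor 2 in the lower limit of the integral. This factor does not affect Theorems 3–5. For very steep weights, however, where $\omega_f(\varepsilon)/\varepsilon$ is close to 1, our results do not determine the order of $\omega_f(\varepsilon)-\varepsilon$.

## Summary

The paper concerns transportation problems in a cube of $\mathbb R^d$, $d\ge2$, in which times are distances and the cost is an increasing convex function of the time vanishing at zero. An integral inequality bounds the time of every cost-optimal solution in terms of the minimum time and the side of the cube, independently of the size of the problem and of the supplies and demands. A converse holds up to the constant and a factor 2 in the minimum time. For squared distances in the unit square and minimum time at most $\varepsilon$, the worst time of a cost-optimal solution has exact order $1/\log(1/\varepsilon)$. In dimension three or more it does not tend to zero.
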